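\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks, linkcolor=black, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\D}{D^2}
\DeclareMathOperator{\LC}{Conv_{ld}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\title{Weighted Approximation of Convex Functions\\ by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Ba\^eta's asymptotic formula for the
weighted approximation of a convex function by maxima of affine minorants.
One piecewise affine change of variables removes both the Hessian and the
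weight. What remains is Zador's problem for Lebesgue measure on a single set,
and the weighted affine surface area appears as the volume of that set.
\end{abstract}

\section{Introduction}
Let $C\subset\R^{n+1}$ be a convex body of class $C^2_+$ with Gaussian
curvature $\kappa_C$. Its \emph{affine surface area}
\[
 \Omega(C)=\int_{\bd C}\kappa_C(x)^{\frac1{n+2}}\dif\mathcal H^n(x)
\]
measures how hard it is to approximate $C$ by polytopes. By a theorem of
Gruber \cite{Gruber93}, the least volume of $P\setminus C$, over polytopes
$P\supset C$ with at most $m$ facets, is asymptotic to a dimensional constant
times $\Omega(C)^{(n+2)/n}m^{-2/n}$. B\"or\"oczky \cite{Boroczky} allowed the
curvature to vanish, and weighted versions are found in the work of Ludwig
\cite{Ludwig} and Gruber \cite{Gruber04}.

Ba\^eta \cite{Baeta} recently gave a counterpart for functions. Write
$\LC(\R^n)$ for the set of convex $u:\R^n\to(-\infty,+\infty]$ such that
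$\dom u=\{u<+\infty\}$ is compact and $u$ is Lipschitz on $\interior(\dom u)$.
Let $P^c_{(m)}=P^c_{(m)}(u)$ consist of the functions $l\le u$ that are maxima
of at most $m$ affine functions. For $p>0$ and a weight $\omega$, put
\[
 \triangle_p(u,P^c_{(m)},\omega)
 =\inf_{l\in P^c_{(m)}}\int_{\dom u}(u(x)-l(x))^p\,\omega(x,u(x))\dif x .
\]
Whether the infimum is attained will play no role. A function is of class
$C^2_+$ if it is $C^2$ and its Hessian is positive definite.

\begin{teo}[\cite{Baeta}, Theorem 1]\label{main}
Suppose that $u\in\LC(\R^n)$ is $C^2_+$ on $\interior(\dom u)$, that
$\omega:\R^{n+1}\to(0,\infty)$ is continuous, and that $p>0$. Then
\begin{multline*}
 \lim_{m\to+\infty}m^{\frac{2p}{n}}\triangle_p(u,P^c_{(m)},\omega)\\
 =\frac{\delta_{p,n}}{2^p}
 \left(\int_{\dom u}(\det\D u(x))^{\frac{p}{n+2p}}\,
 \omega(x,u(x))^{\frac{n}{n+2p}}\dif x\right)^{\frac{n+2p}{n}} .
\end{multline*}
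\end{teo}
\noindent Here $\delta_{p,n}$ is Zador's constant for the exponent $2p$; see
\eqref{delta}. When $p=1$ and $\omega\equiv1$, the integral is the affine
surface area of the graph of $u$.
\medskip

The proof in \cite{Baeta} follows Gruber's method
\cite[Theorem~11.4]{Gruber07}. The Hessian is frozen on small pieces, Zador's
theorem is applied to each piece, and the distribution of the $m$ facets among
the pieces is then optimized. For the lower bound one takes best
approximations, shows that their cells shrink, counts the cells that meet each
piece, and uses Jensen's inequality. For the upper bound one takes a second
decomposition and assigns each piece its share of facets. Boutoille and Pag\`es
\cite[Theorem~4.1]{BP} obtain the same formula for quantization with respect to
a Bregman divergence, by adapting the cube-by-cube proof of Graf and Luschgy
\cite{GL} and its firewall lemma.

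We also freeze the Hessian on small cubes, but we do not treat the cubes
separately. Each is mapped affinely so that the Hessian becomes a multiple of
the identity. This determines the map only up to a dilation, and we choose the
dilation that cancels the weight. Placed side by side, the images form a set $J$
whose volume is a Riemann sum for the integral in Theorem~\ref{main}. Two
pointwise inequalities compare our problem with the unweighted Euclidean problem
on $J$, and Zador's theorem is applied once. The argument has no best
approximations, no cells, no count of facets per piece, and no use of Jensen's
or H\"older's inequality. These steps are not hidden in Zador's theorem: we need
only its uniform case, which is also quoted in \cite{Baeta}, and we prove that
case without them.

The hypotheses allow $\D u$ to degenerate or blow up at the boundary, as it does
for $x^3$ and $x^{3/2}$ on $[0,1]$. Then no finite cover of the domain by sets
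with comparable Hessians, as used in \cite[Section~4]{Baeta}, exists. The upper
bound in \cite{BP} also assumes a bounded Hessian. We cover the general case by
the elementary Lemma~\ref{uniform}.

The idea of making a quantization problem uniform by a change of variables is
known as companding and goes back to Bennett \cite{Bennett}; see \cite{LZZ} for
locally quadratic costs. Gersho \cite{Gersho} observed that for $n\ge2$ a
suitable smooth map does not exist in general (see also
\cite[Section~1.2]{Aydin}). We avoid this obstruction by letting the map tear
the domain apart. Two auxiliary devices are borrowed from quantization theory
\cite[Section~6]{GL}: adding a fixed finite set of points to shield the pieces
from each other, and reserving a small fraction of the points for a remainder.

\section{Preliminaries}\label{tools}
We use two known results and include their proofs. Throughout, $V_n$ is
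$n$-dimensional volume, $\|\cdot\|$ is the Euclidean norm, and
\[
 s=\frac{2p}{n}.
\]

\paragraph{Zador's Theorem.}
A bounded set $J\subset\R^n$ is \emph{Jordan measurable} if its boundary has
volume zero. For such a set let
\begin{equation}\label{delta}
 e_m(J)=\inf_{\substack{S\subset J\\ 1\le\#S\le m}}\int_J\dist(x,S)^{2p}\dif x,
 \qquad
 \delta_{p,n}=\inf_{k\ge1}k^s e_k([0,1]^n).
\end{equation}
The constant is positive, since at least half of the unit cube lies at distance
at least $\frac12(2k)^{-1/n}$ from any given $k$ points. The next theorem is
proved by the classical self-similarity argument (cf.\ \cite[Section~6]{GL}).

\begin{teo}[Zador \cite{Zador}]\label{zador}
If $J$ is Jordan measurable and $V_n(J)>0$, then
$m^se_m(J)\to\delta_{p,n}V_n(J)^{1+s}$ as $m\to+\infty$.
\end{teo}

\begin{proof}
Fix $v>V_n(J)$ and a non-empty $S_0\subset[0,1]^n$ with at most $k$ points, and
let $e=\int_{[0,1]^n}\dist(x,S_0)^{2p}\dif x$. Tile $\R^n$ by a grid of closed
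cubes of volume $kv/m$. By Jordan measurability, for large $m$ at most $m/k$ of
them meet $J$, and only $o(m)$ of these are not contained in $J$. Put a scaled
copy of $S_0$ in each cube contained in $J$, and one point of $J$ in every other
cube that meets $J$. This uses at most $m$ points, so
\[
 e_m(J)\le\Bigl(\frac mk\,e+o(m)\Bigr)\Bigl(\frac{kv}{m}\Bigr)^{1+s}
 =\bigl(k^se\,v^{1+s}+o(1)\bigr)m^{-s}.
\]
Taking the infimum over $S_0$, $k$ and $v$ gives
$\limsup m^se_m(J)\le\delta_{p,n}V_n(J)^{1+s}$.

Now enclose $J$ in a cube $W$ of volume $(q+1)V_n(J)$, with $q$ a positive
integer. By scaling and \eqref{delta},
\[
 (q+1)\,\delta_{p,n}V_n(J)^{1+s}\le m^se_{(q+1)m}(W)
 \le m^se_m(J)+m^se_{qm}(W\setminus J).
\]
By the first part, applied to $W\setminus J$, the upper limit of the last term
is at most $q\,\delta_{p,n}V_n(J)^{1+s}$. Hence
$\liminf m^se_m(J)\ge\delta_{p,n}V_n(J)^{1+s}$.
\end{proof}

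\paragraph{Convex functions.}
From now on $u$ and $\omega$ are as in Theorem~\ref{main}, and
$U=\interior(\dom u)$. The boundary of a convex set has volume zero, so all
integrals may be taken over $U$. If $U$ is empty, both sides in
Theorem~\ref{main} are zero, so we assume that it is not. For $y\in U$, the
tangent function
\[
 t_y(x)=u(y)+\nabla u(y)\cdot(x-y)
\]
is an affine minorant of $u$. The following lemma is the functional form of an
estimate of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}; for
this form and its proof, compare \cite{BGS}.

\begin{lema}\label{uniform}
There is $c>0$ such that for every $k\ge1$ some $l_k\in P^c_{(k)}$ satisfies
$u-l_k\le c\,k^{-2/n}$ on $U$.
\end{lema}

\begin{proof}
Since $U$ is bounded and $u$ is Lipschitz on it, $\Phi(x)=x+\nabla u(x)$ maps
$U$ into a cube, of side $R$ say. Divide this cube into
$\lfloor k^{1/n}\rfloor^n\le k$ equal subcubes, each of diameter at most
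$2\sqrt n\,Rk^{-1/n}$. For each subcube that meets $\Phi(U)$, select one
$y\in U$ with $\Phi(y)$ in it, and let $l_k$ be the maximum of the corresponding
functions $t_y$. Given $x\in U$, take a selected $y$ with $\Phi(x)$ and
$\Phi(y)$ in the same subcube. As $u(y)-t_x(y)\ge0$ and
$4\,a\cdot b\le\|a+b\|^2$,
\begin{align*}
 u(x)-t_y(x)&\le u(x)-t_y(x)+u(y)-t_x(y)
 =(x-y)\cdot(\nabla u(x)-\nabla u(y))\\
 &\le\tfrac14\|\Phi(x)-\Phi(y)\|^2\le nR^2k^{-2/n}.\qedhere
\end{align*}
\end{proof}

\section{An Equivalent Euclidean Problem}\label{model}
Abbreviate $\triangle_m=\triangle_p(u,P^c_{(m)},\omega)$, and on $U$ set
\[
 w(x)=\omega(x,u(x)),\qquad
 \rho=(\det\D u)^{\frac p{n+2p}}\,w^{\frac n{n+2p}},\qquad
 I=\int_U\rho\dif x .
\]
Both $w$ and $\rho$ are continuous and positive, and $w$ is bounded because $u$
is bounded on $U$. The map $\nabla u$ is injective and bounded, so
$\int_U\det\D u\dif x=V_n(\nabla u(U))<\infty$. Since $\rho$ is at most a
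constant times $1+\det\D u$, the integral $I$ is finite.

We will deduce Theorem~\ref{main} in Section~\ref{final} from the following
comparison.

\begin{teo}\label{compare}
Let $0<\eps<1$ and $\lambda=1+\eps$. There are an integer $N$ and a Jordan
measurable set $J$ of positive volume with $|V_n(J)-I|<\eps$ such that
\[
 \lambda^{-1}e_{m+N}(J)\;\le\;2^p\triangle_m\;\le\;
 \lambda\,e_{m-\lceil\eps m\rceil-N}(J)+\eps\,m^{-s}
\]
whenever $m>\lceil\eps m\rceil+N$.
\end{teo}

The comparison rests on one identity. For $a\in U$, let
$A(a)=\gamma\,(\D u(a))^{1/2}$, where $\gamma>0$ is chosen so that
$\det A(a)=\rho(a)$. Then
\[
 \gamma^{2p}\rho(a)=\rho(a)^{1+s}(\det\D u(a))^{-p/n}=w(a),
\]
and therefore
\begin{equation}\label{identity}
 (z\cdot\D u(a)z)^p\,w(a)=\|A(a)z\|^{2p}\det A(a),\qquad z\in\R^n.
\end{equation}
The left side is the local weighted cost of our problem. The right side is the
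Euclidean cost multiplied by a Jacobian.

\section{Proof of Theorem \ref{compare}}

\paragraph{The change of variables.}
Let $c$ be the constant of Lemma~\ref{uniform}. We choose finitely many
pairwise disjoint closed cubes $Q_i\subset U$, with centers $a_i$ and union
$X\neq\emptyset$, such that
\begin{equation}\label{cubes}
 (2c)^p\int_{U\setminus X}w\dif x<\eps^{1+s},\qquad
 \Bigl|\sum_i\rho(a_i)V_n(Q_i)-I\Bigr|<\eps,
\end{equation}
and
\begin{equation}\label{freeze}
 \lambda^{-1}\le\frac{(z\cdot\D u(\xi)z)^p\,w(x)}{(z\cdot\D u(a_i)z)^p\,w(a_i)}
 \le\lambda\qquad\text{for } x,\xi\in Q_i,\ z\ne0 .
\end{equation}
To do so, take a finite union $Y\subset U$ of closed dyadic cubes outside which
the integrals of $w$ and $\rho$ are sufficiently small. The functions $\rho(x)$
and $\log\bigl((z\cdot\D u(\xi)z)^pw(x)\bigr)$ are uniformly continuous for
$x,\xi\in Y$ and $\|z\|=1$. So the cubes of a fine dyadic subdivision of $Y$
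satisfy \eqref{cubes} and \eqref{freeze}. Shrinking them slightly about their
centers makes them disjoint and preserves these conditions.

Define $T$ on $X$ by
\[
 Tx=A(a_i)x+b_i\qquad\text{for } x\in Q_i,
\]
with any vectors $b_i$ for which the parallelotopes $T(Q_i)$ are pairwise
disjoint, and let $J=T(X)$. Then $T:X\to J$ is a bijection whose Jacobian
$\bar\rho$ equals $\rho(a_i)$ on $Q_i$. In particular $|V_n(J)-I|<\eps$ by
\eqref{cubes}, and for every finite non-empty $S\subset J$,
\begin{equation}\label{subst}
 \int_X\dist(Tx,S)^{2p}\,\bar\rho(x)\dif x=\int_J\dist(z,S)^{2p}\dif z .
\end{equation}

If $x,y$ lie in the \emph{same} cube, Taylor's formula gives
$2(u(x)-t_y(x))=(x-y)\cdot\D u(\xi)(x-y)$ for some $\xi$ in that cube. By
\eqref{freeze} and \eqref{identity},
\begin{equation}\label{near}
 \lambda^{-1}\|Tx-Ty\|^{2p}\bar\rho(x)\le 2^p(u(x)-t_y(x))^p\,w(x)
 \le\lambda\|Tx-Ty\|^{2p}\bar\rho(x).
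\end{equation}
The pairs $(x,y)$ lying in \emph{different} cubes form a compact set. Since $T$
is injective and $u$ is strictly convex on $U$, there is $r>0$ such that all
these pairs satisfy
\begin{equation}\label{far}
 \|Tx-Ty\|>r,\qquad
 \bigl(u(x)+u(y)-2u(\tfrac{x+y}2)\bigr)^p\,w(x)\ge r^{2p}\bar\rho(x).
\end{equation}
Fix a finite set $F\subset J$ with $\dist(\cdot,F)\le r$ on $J$, and let
$N=\#F$.

\paragraph{The lower bound.}
Let $l=\max_{1\le j\le m}\psi_j$ with $\psi_j\le u$ affine. Let $y_j$ minimize
$u-\psi_j$ on the compact set $X$, and put $S=F\cup\{Ty_1,\dots,Ty_m\}$. We
claim that for all $x\in X$ and all $j$,
\begin{equation}\label{pointwise}
 2^p(u(x)-\psi_j(x))^p\,w(x)\ge\lambda^{-1}\dist(Tx,S)^{2p}\,\bar\rho(x).
\end{equation}
If $x$ and $y_j$ lie in the same cube, then the segment between them lies in
$X$, and minimality gives $(\nabla u(y_j)-\nabla\psi_j)\cdot(x-y_j)\ge0$. As
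$\psi_j(y_j)\le u(y_j)$, it follows that $\psi_j(x)\le t_{y_j}(x)$, and
\eqref{near} gives \eqref{pointwise}. If they lie in different cubes, then
minimality and $\psi_j\le u$ give
\[
 2(u-\psi_j)(x)\ge(u-\psi_j)(x)+(u-\psi_j)(y_j)
 \ge u(x)+u(y_j)-2u\bigl(\tfrac{x+y_j}2\bigr),
\]
and \eqref{pointwise} follows from \eqref{far}, because $\dist(Tx,S)\le r$.

Take the minimum over $j$ in \eqref{pointwise} and integrate over $X$. By
\eqref{subst},
\[
 2^p\int_U(u-l)^p\,w\dif x\ge\lambda^{-1}\int_J\dist(z,S)^{2p}\dif z
 \ge\lambda^{-1}e_{m+N}(J).
\]

\paragraph{The upper bound.}
Let $k=\lceil\eps m\rceil$, and let $S\subset J$ be non-empty with at most
$m-k-N$ points. Let $l$ be the maximum of the function $l_k$ from
Lemma~\ref{uniform} and the tangent functions $t_y$ with $Ty\in S\cup F$. Then
$l\in P^c_{(m)}$. For $x\in X$, let $Ty$ be a point of $S\cup F$ nearest to
$Tx$. Then $\|Tx-Ty\|\le r$, so $x$ and $y$ lie in the same cube by
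\eqref{far}, and \eqref{near} gives
\[
 2^p(u(x)-l(x))^p\,w(x)\le\lambda\dist(Tx,S)^{2p}\,\bar\rho(x).
\]
On $U\setminus X$ we have $(u-l)^p\le c^pk^{-s}\le c^p(\eps m)^{-s}$. Hence, by
\eqref{subst} and \eqref{cubes},
\[
 2^p\triangle_m\le\lambda\int_J\dist(z,S)^{2p}\dif z+\eps\,m^{-s}.
\]
Taking the infimum over $S$ finishes the proof. \qed

\section{Proof of Theorem \ref{main}}\label{final}
Multiply the inequalities of Theorem~\ref{compare} by $m^s$ and apply
Theorem~\ref{zador} to $J$. Since $J$ and $N$ do not depend on $m$,
\begin{align*}
 \frac{\delta_{p,n}V_n(J)^{1+s}}{1+\eps}
 &\le\liminf_{m\to+\infty}2^pm^s\triangle_m\\
 &\le\limsup_{m\to+\infty}2^pm^s\triangle_m
 \le\frac{1+\eps}{(1-\eps)^s}\,\delta_{p,n}V_n(J)^{1+s}+\eps .
\end{align*}
As $\eps\to0$ we have $V_n(J)\to I$, so both outer terms tend to
$\delta_{p,n}I^{1+s}$. Since $1+s=(n+2p)/n$, this is the asserted formula. \qed

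\begin{thebibliography}{99}

\bibitem{Aydin}
A.~D. Aydin, \emph{Asymptotics of the quantization problem on metric measure
spaces}, 2025, \url{https://arxiv.org/abs/2503.18779}.

\bibitem{Baeta}
F.~M. Ba\^eta, \emph{Asymptotic weighted approximation of convex functions},
2025, \url{https://arxiv.org/abs/2509.24434}.

\bibitem{BGS}
G.~Bal\'azs, A.~Gy\"orgy, and Cs.~Szepesv\'ari, \emph{Near-optimal max-affine
estimators for convex regression}, Proc. Mach. Learn. Res. \textbf{38} (2015),
56--64.

\bibitem{Bennett}
W.~R. Bennett, \emph{Spectra of quantized signals}, Bell System Tech. J.
\textbf{27} (1948), 446--472.

\bibitem{Boroczky}
K.~B\"or\"oczky, Jr., \emph{Approximation of general smooth convex bodies},
Adv. Math. \textbf{153} (2000), 325--341.

\bibitem{BP}
G.~Boutoille and G.~Pag\`es, \emph{Zador theorem for optimal quantization with
respect to Bregman divergences}, 2026, \url{https://arxiv.org/abs/2604.02354}.

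\bibitem{BI}
E.~M. Bronshtein and L.~D. Ivanov, \emph{The approximation of convex sets by
polyhedra}, Siberian Math. J. \textbf{16} (1975), 852--853.

\bibitem{Dudley}
R.~M. Dudley, \emph{Metric entropy of some classes of sets with differentiable
boundaries}, J. Approx. Theory \textbf{10} (1974), 227--236.

\bibitem{Gersho}
A.~Gersho, \emph{Asymptotically optimal block quantization}, IEEE Trans.
Inform. Theory \textbf{25} (1979), 373--380.

\bibitem{GL}
S.~Graf and H.~Luschgy, \emph{Foundations of quantization for probability
distributions}, Lecture Notes in Mathematics, vol. 1730, Springer, Berlin, 2000.

\bibitem{Gruber93}
P.~M. Gruber, \emph{Asymptotic estimates for best and stepwise approximation of
convex bodies II}, Forum Math. \textbf{5} (1993), 521--538.

\bibitem{Gruber04}
P.~M. Gruber, \emph{Optimum quantization and its applications}, Adv. Math.
\textbf{186} (2004), 456--497.

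\bibitem{Gruber07}
P.~M. Gruber, \emph{Convex and discrete geometry}, Grundlehren der
Mathematischen Wissenschaften, vol. 336, Springer, Berlin, 2007.

\bibitem{LZZ}
T.~Linder, R.~Zamir, and K.~Zeger, \emph{High-resolution source coding for
non-difference distortion measures: multidimensional companding}, IEEE Trans.
Inform. Theory \textbf{45} (1999), 548--561.

\bibitem{Ludwig}
M.~Ludwig, \emph{Asymptotic approximation of smooth convex bodies by general
polytopes}, Mathematika \textbf{46} (1999), 103--125.

\bibitem{Zador}
P.~L. Zador, \emph{Asymptotic quantization error of continuous signals and the
quantization dimension}, IEEE Trans. Inform. Theory \textbf{28} (1982),
139--149.

\end{thebibliography}
\end{document}
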